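# Gaussian Elimination with Parallel Complete Pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian elimination relies on pivoting for its stability, and the standard strategies choose their pivots one after another. Partial and complete pivoting are P-complete, which has long suggested that stable pivoting is inherently sequential. We show that it is not. We present Gaussian elimination with parallel complete pivoting (GEPCP), a deterministic scheme that finds all interchanges in polylogarithmic time on polynomially many processors. Its growth factor is at most $n^{O(\log n/\log\log n)}$ on every nonsingular matrix, asymptotically below the worst case of complete pivoting. With row interchanges alone we obtain $n^{O(\log n)}$. We also identify what makes the standard strategies sequential: for every fixed $c>0$, it is P-hard to find any row and column order whose multipliers are at most $n^{1-c}$.

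## 1. Background and Motivation

Gaussian elimination solves ${\bf A}{\bf x}={\bf b}$ through a factorization
$$\Pi_r{\bf A}\Pi_c^T=LU .$$
Once the permutations are known, the entries of $L$ and $U$ are ratios of minors, so they can all be computed in polylogarithmic parallel time. The difficulty is to choose permutations that keep these entries small.

Partial pivoting (GEPP) allows element growth $2^{n-1}$. Complete pivoting (GECP) and rook pivoting limit it to $n^{O(\log n)}$ [23, 5, 10], and Shah and Urschel [21] recently proved that this quasi-polynomial behavior is attained. They also showed that a row order with polynomial growth always exists. Melgaard and Gu [19] reduce the search cost of GECP by choosing columns from a random sketch (GERCP). They observe that all these strategies are *top-heavy*: each pivot is the largest entry of its column. They ask for guarantees when many pivots are chosen at once.

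How many pivots can be chosen at once without losing stability? The known results point toward a trade-off. Vavasis [22] proved that computing the pivots of GEPP or GECP is P-complete. Demmel [8] and Leoncini, Manzini and Margara [17] gave further evidence that accuracy and parallelism conflict. Eberly [9] finds nonzero pivots in polylogarithmic time, with no control of their size. Tournament and panel pivoting [11, 15] choose a block of pivots at a time, but their growth bounds are exponential in the number of blocks, and the selection inside a block is sequential. To our knowledge, no algorithm of polylogarithmic depth, deterministic or randomized, was known to guarantee a pivot order with subexponential growth.

We prove the following.

- A pivot order with growth $n^{O(\log n/\log\log n)}$ can be found deterministically in polylogarithmic depth (Theorem 3.5). Row interchanges alone give $n^{O(\log n)}$ (Theorem 3.3).
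- Unless $\mathrm P=\mathrm{NC}$, no top-heavy strategy has such an implementation, however it chooses its columns. The same holds for threshold pivoting with multipliers up to $n^{1-c}$ (Theorem 4.2).
- In sequential terms, top-heavy pivoting can be cheap without randomization: $n^2$ comparisons suffice for growth $n^{O(\log n)}$ (Theorem 4.1).

The main new tool selects a well-conditioned basis among the rows of a tall matrix in logarithmically many rounds. The usual methods exchange one row at a time [12], and the parallel determinantal sampler of [1] uses roughly $\sqrt k$ rounds for $k$ rows. Our method exchanges many rows at once and does not require the working set to be a basis until the end.

Section 2 fixes notation and background. Section 3 develops GEPCP, and Section 4 treats top-heavy strategies. The appendix proves a lemma used in Section 3.

## 2. The Setup and Background

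Throughout, ${\bf A}$ is a nonsingular $n\times n$ rational matrix given by $b$ bits.

### 2.1. Notation

We write $B_{IJ}$ for the submatrix with rows $I$ and columns $J$, $B_I$ for the rows $I$, and $\bar I$ for the complement of $I$. The identity is $\mathrm{Id}$, and $E_I$ is the diagonal projector onto the coordinates in $I$. Singular values $\sigma_j$ are in decreasing order and are zero beyond the size of the matrix. The spectral norm is $\|B\|$, and the largest modulus of an entry is $\|B\|_{\max}$.

### 2.2. Useful Preliminary Tools

#### 2.2.1. Tools from Matrix Analysis

**Lemma 2.1 (Weyl's inequality).** *For matrices of equal size, $\sigma_{i+j-1}(B+C)\le\sigma_i(B)+\sigma_j(C)$.*

In particular, $\sigma_{i+r}(B+C)\le\sigma_i(B)$ if $C$ has rank at most $r$. Such a perturbation changes the number of singular values below any threshold by at most $r$. We also use Hadamard's determinant inequality, and the fact that passing to a submatrix cannot increase any $\sigma_j$.

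#### 2.2.2. Tools from Complexity Theory

A problem is in NC if uniform Boolean circuits of polynomial size and polylogarithmic depth solve it. If a P-hard problem is in NC, then $\mathrm P=\mathrm{NC}$. Evaluating a Boolean circuit is P-hard [16].

**Lemma 2.2 (Parallel linear algebra [4, 7, 14]).** *Products, inverses, characteristic polynomials and ranks of rational matrices given by $b$ bits can be computed in size $b^{O(1)}$ and depth $O(\log^2 b)$.*

We can therefore compare $\sigma_j(B)$ with a rational $\theta$. Indeed, the characteristic polynomial of $B^TB-\theta^2\,\mathrm{Id}$ has only real roots, so Descartes' rule counts their signs exactly.

A *round* consists of a bounded number of layers of such operations, with polynomially many in each layer, and a choice among their results. Our algorithms pass only index sets and powers of two from round to round. Every matrix is recomputed from a submatrix of a Schur complement of ${\bf A}$. Thus all numbers have $b^{O(1)}$ bits, and each round has depth $O(\log^2b)$.

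### 2.3. Numerical Error and Stability of LU Factorization

Let $S_k=L(k{:}n,k{:}n)\,U(k{:}n,k{:}n)$ be the $k$th Schur complement. The *element growth factor* is $\rho=\max_k\|S_k\|_{\max}/\|{\bf A}\|_{\max}$, measured as usual in exact arithmetic. It satisfies
$$\rho\le n\,\|L\|\,\|U\|/\|{\bf A}\|. \tag{2.1}$$
The backward error of elimination is governed by $|L|\,|U|$ [13, Chapter 9]. A strategy is *top-heavy* if it always gives $\|L\|_{\max}\le1$, and then it suffices to bound $\rho$. Our parallel strategies are not top-heavy, so we bound the right side of (2.1).

## 3. Algorithm GEPCP and Main Results

We first select a single basis in parallel. This gives a row pivoting strategy, which we then refine into GEPCP.

### 3.1. Parallel Basis Selection

Let $X\in\mathbb Q^{m\times k}$ have rank $k$, and let $P=X(X^TX)^{-1}X^T$. For a set $I$ of rows, of any size, put $Z_I=P-E_{\bar I}$. Since $P^2=P$,
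$$Z_I^2=P_{II}\oplus(\mathrm{Id}-P)_{\bar I\bar I}. \tag{3.1}$$
If $Z_I$ is nonsingular, the two blocks force $|I|\le k$ and $m-|I|\le m-k$. Then $|I|=k$ and $X_I$ is nonsingular.

For $\epsilon>0$ define
$$N=\epsilon\,(Z_I^2+\epsilon\,\mathrm{Id})^{-1},\qquad d=d(I,\epsilon)=\operatorname{tr}N .$$
We call $d$ the *defect*. It is a smoothed count of the singular values of $Z_I$ below $\sqrt\epsilon$. Halving $\epsilon$ reduces the defect by a fixed fraction unless the very small singular values dominate it. In that case we change $I$ instead.

**Lemma 3.1 (Batch exchange).** *Suppose that $\epsilon\le\frac18$, $d\ge\frac1{10}$ and $\operatorname{tr}N^2>\frac34d$. In one round we can find a set $R$ such that*
$$d(I\triangle R,\epsilon)\le\tfrac{255}{256}\,d-\tfrac18|R| .$$

The proof is in the appendix.

---

**Algorithm 3.1. Parallel Basis Selection**

**Input:** $m\times k$ matrix $X$ of rank $k$.
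**Output:** set $I$ of $k$ rows.

**set** $I=\emptyset$ and $\epsilon=\frac18$.
**while** $d(I,\epsilon)\ge\frac1{10}$ **do**

1. **if** $\operatorname{tr}N^2\le\frac34d$, **set** $\epsilon=\epsilon/2$;
2. **else set** $I=I\triangle R$, with $R$ from Lemma 3.1.

---

**Theorem 3.2 (Quality of the basis).** *Algorithm 3.1 stops after $O(\log m)$ rounds. The matrix $X_I$ is square and nonsingular, and $W=X_{\bar I}X_I^{-1}$ satisfies*
$$\sigma_j(W)\le(16m/j)^3\qquad\text{for all }j\ge1 .$$

*Remark.* The bound on $\|W\|$ is polynomial, but most singular values of $W$ obey a much smaller bound. GEPCP needs both facts.

*Proof.* Halving $\epsilon$ replaces each eigenvalue $\nu\in(0,1]$ of $N$ by $\nu/(2-\nu)\le(\nu+\nu^2)/2$. So step 1 multiplies $d$ by at most $\frac78$, and step 2 multiplies it by at most $\frac{255}{256}$. Initially $d\le m$, which gives the number of rounds. Since $(7/8)^6<1/2$, we always have
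$$\epsilon\ge\tfrac18(d/m)^6. \tag{3.2}$$

Fix $1\le j\le m$, and consider the first state with $d<j/10$. Either it is the initial state, or (3.2) applies to the preceding one. In both cases
$$\sqrt\epsilon\ge\tfrac14\bigl(j/(10m)\bigr)^3\ge\theta,\qquad\text{where }\theta=\bigl(j/(16m)\bigr)^3 .$$
At this point $Z_I$ has at most $2d$ singular values not exceeding $\theta$, because each contributes at least $\frac12$ to $d$.

By Lemma 3.1, all later sets $R$ have total size at most $8d$. They change $Z_I$ by a matrix of rank at most $8d$. So the final $Z_I$ has at most $10d<j$ singular values not exceeding $\theta$. Taking $j=1$ shows that it is nonsingular.

Finally, $\mathrm{Id}+W^TW=X_I^{-T}X^TXX_I^{-1}=P_{II}^{-1}$. By (3.1), fewer than $j$ eigenvalues of this matrix are at least $\theta^{-2}$. Hence $\sigma_j(W)\le1/\theta$. $\square$

### 3.2. A Parallel Row Pivoting Strategy

**Theorem 3.3 (Growth factor for parallel row pivoting).** *In size $b^{O(1)}$ and depth $O(\log^4b)$ one can compute a factorization $\Pi_r{\bf A}=LU$ for which $\|L\|$, $\|L^{-1}\|$ and $\rho$ are at most $n^{O(\log n)}$.*

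*Proof.* Apply Algorithm 3.1 to the first $\lfloor n/2\rfloor$ columns, and move the selected rows to the top. This gives
$$\Pi{\bf A}=\begin{pmatrix}\mathrm{Id}&0\\W&\mathrm{Id}\end{pmatrix}\begin{pmatrix}A_{11}&A_{12}\\0&S\end{pmatrix},\qquad\|W\|\le(16n)^3 .$$
The Schur complement $S$ does not depend on the order of the rows of $A_{11}$. We may therefore factor $A_{11}$ and $S$ recursively at the same time. If their lower factors are $L_1$ and $L_2$, then
$$L=\begin{pmatrix}\mathrm{Id}&0\\W'&\mathrm{Id}\end{pmatrix}\begin{pmatrix}L_1&0\\0&L_2\end{pmatrix},$$
where $W'$ is $W$ with its rows and columns permuted.

Each of the $\lceil\log_2n\rceil$ levels takes $O(\log n)$ rounds and contributes a factor of at most $1+(16n)^3$ to $\|L^{\pm1}\|$. The bound on $\rho$ follows from $U=L^{-1}\Pi_r{\bf A}$ and (2.1). $\square$

### 3.3. Gaussian Elimination with Parallel Complete Pivoting (GEPCP)

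The preceding strategy pays a polynomial factor to split a matrix in two. With column interchanges, the same price buys a split into many blocks.

#### 3.3.1. Selecting the pivot blocks

Let $B$ be square of order at most $m$. Following Schork and Gondzio [20], we obtain a pivot block from a basis of the augmented matrix $\binom{\mathrm{Id}}{B}$.

Such a basis consists of $p$ rows of $B$ and all but $p$ rows of $\mathrm{Id}$. The selected rows of $B$, with the columns indexed by the omitted rows of $\mathrm{Id}$, form a nonsingular $p\times p$ block $B_{11}$. Solving ${\bf y}=B{\bf x}$ for the unselected coordinates gives
$$W=\begin{pmatrix}B_{11}^{-1}&-B_{11}^{-1}B_{12}\\B_{21}B_{11}^{-1}&\widehat B\end{pmatrix},\qquad\widehat B=B_{22}-B_{21}B_{11}^{-1}B_{12}.$$
If the basis comes from Algorithm 3.1, each of these four blocks $C$ satisfies
$$\sigma_j(C)\le(32m/j)^3. \tag{3.3}$$

The size $p$ is not prescribed, so we control it by scaling columns. Fix, for the entire recursion,
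$$M=\max\{16,\lceil(\log_2n)^{1/3}\rceil\},\qquad\Lambda=(32M^2)^3 .$$

---

**Algorithm 3.2. GEPCP**

**Input:** nonsingular $m\times m$ matrix $T$, initially ${\bf A}$.
**Output:** row and column permutations.

**if** $m<M^2$, **return** the permutations of GECP.
**set** $s=\lceil m/M^2\rceil$ and $S=T$.
**while** the order of $S$ exceeds $4Ms$ **do**

1. **compute** the power of two $\tau$ with $\tau\le\sigma_{2Ms}(S)<2\tau$.
2. **split** the columns of $S$ into $M$ groups of at most $Ms$ columns. **Select** a group $J$ with $\sigma_{2s}(S(:,J))\ge\tau/M$.
3. **set** $B=SD/\tau$, where the diagonal matrix $D$ has entries $2M\Lambda$ on $J$ and $1/(2\Lambda)$ elsewhere.
4. **apply** Algorithm 3.1 to $\binom{\mathrm{Id}}{B}$. **Move** the corresponding block $S_{11}$ of $S$ to the front and record it.
5. **replace** $S$ by $\widehat S=S_{22}-S_{21}S_{11}^{-1}S_{12}$.

**record** the remaining $S$ as the last block.
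**apply** GEPCP to all recorded blocks in parallel.

---

**Lemma 3.4 (One level of GEPCP).** *Let $m\ge M^2$. The loop runs fewer than $M^2$ times. Up to permutations it gives*
$$T=\widehat L\,\operatorname{diag}(T_1,\dots,T_r)\,\widehat V,$$
*where $\widehat L$ and $\widehat V^T$ are block lower triangular with identity diagonal blocks. Every $T_i$ has order at most $8m/M$, and*
$$\|\widehat L\|,\ \|\widehat V\|\le m^{O(1)},\qquad\|T_i\|\le(32m)^3(2\Lambda^2)^{M^2}\|T\| .$$

*Proof.* Write $S=S^{(1)}+\dots+S^{(M)}$, where $S^{(g)}$ keeps only the $g$th group of columns. By Lemma 2.1,
$$\sum_g\sigma_{2s}(S^{(g)})\ge\sigma_{M(2s-1)+1}(S)\ge\tau .$$
So the group in step 2 exists. The matrix $B-S/(2\Lambda\tau)$ has rank at most $Ms$. Therefore
$$\sigma_{2s}(B)\ge2\Lambda,\qquad\sigma_{3Ms}(B)<1/\Lambda. \tag{3.4}$$

We next bound the block size $p$. For $j=s$, the right side of (3.3) is at most $\Lambda$. Since $B$ differs from $0\oplus\widehat B$ by a matrix of rank $p$, we have $\sigma_{p+s}(B)\le\Lambda$. By (3.4), $p>s$. Also $\sigma_s(B_{11}^{-1})\le\Lambda$, so
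$$\sigma_{p-s+1}(B)\ge\sigma_{p-s+1}(B_{11})\ge1/\Lambda .$$
By (3.4), $p-s+1<3Ms$, so $p<4Ms$. As $m/M^2\le s\le2m/M^2$, this proves the claims about the number and order of the blocks.

Let $D_1$ and $D_2$ be the parts of $D$ on the pivot and nonpivot columns. Undoing the scaling gives
$$S_{21}S_{11}^{-1}=B_{21}B_{11}^{-1},\qquad S_{11}^{-1}S_{12}=D_1B_{11}^{-1}B_{12}D_2^{-1},\qquad\widehat S=\tau\widehat BD_2^{-1}.$$
The first two matrices are the off-diagonal parts of a block column of $\widehat L$ and a block row of $\widehat V$. By (3.3), their norms are at most $4M\Lambda^2(32m)^3=m^{O(1)}$. Summing over the blocks bounds $\|\widehat L\|$ and $\|\widehat V\|$.

For the third matrix, (3.3) gives
$$\|\widehat S\|\le2\Lambda(32m)^3\tau,\qquad\sigma_{2Ms}(\widehat S)\le\sigma_s(\widehat S)\le2\Lambda^2\tau .$$
The first value of $\tau$ is at most $\|T\|$, and each pass multiplies it by at most $2\Lambda^2$. Thus the factor $(32m)^3$ does not accumulate. Every $S$, and hence every $T_i$, obeys the stated bound. $\square$

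#### 3.3.2. Growth factor for GEPCP

**Theorem 3.5 (Main theorem).** *GEPCP is deterministic and runs in size $b^{O(1)}$ and depth $O(\log^5b)$. On every nonsingular ${\bf A}$ it yields a factorization $\Pi_r{\bf A}\Pi_c^T=LU$ with*
$$\rho\le\frac{n\,\|L\|\,\|U\|}{\|{\bf A}\|}\le n^{O(\log n/\log\log n)} .$$

*Remark.* The worst-case growth of GECP is $n^{\Theta(\log n)}$ [21]. GEPCP thus has an asymptotically better guarantee than complete pivoting.

*Proof.* Each level divides the order by at least $M/8$. Since $M\ge16$, the number of levels is
$$h=O(\log n/\log M)=O(\log n/\log\log n).$$

Write the factorization of each block as $L_i\Delta_iV_i$, with $\Delta_i$ diagonal and $L_i,V_i^T$ unit lower triangular. Permutations inside the blocks preserve the form and norms of $\widehat L$ and $\widehat V$. After applying them, the factors of $T$ are
$$L=\widehat L\operatorname{diag}(L_i),\qquad\Delta=\operatorname{diag}(\Delta_i),\qquad V=\operatorname{diag}(V_i)\widehat V .$$

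We have $(2\Lambda^2)^{M^2}=e^{O(M^2\log M)}=n^{O(1)}$. By Lemma 3.4, each level therefore multiplies the bounds on $\|L\|$, $\|V\|$ and $\|\Delta\|/\|T\|$ by $n^{O(1)}$. In the base case, GECP gives $\|L\|,\|V\|\le M^2$ and $\|\Delta\|\le2^{M^2}\|T\|$. So all three quantities are $n^{O(h)}$ at the top level. Now use $U=\Delta V$ and (2.1).

All singular values of $S$ lie between $2^{-b^{O(1)}}$ and $2^{b^{O(1)}}$. Step 1 can thus test every candidate $\tau$ in one round. Steps 2, 3 and 5 take $O(1)$ rounds, and step 4 takes $O(\log n)$. The base case takes $O(M^2)$ rounds. The total depth is $O(hM^2\log n\log^2b)=O(\log^5b)$, and each level has at most $n$ subproblems. $\square$

## 4. Top-Heavy Pivoting Strategies

We now show that top-heavy strategies can avoid the search cost of GECP, but not its sequential nature.

### 4.1. A Deterministic Strategy with Quadratic Search Cost

Perform partial pivoting in the current column. Then choose, as the next column, the remaining one in which the pivot row has its largest entry. This rule is familiar from adaptive cross approximation [3]. It uses fewer than $n^2$ comparisons and no extra arithmetic.

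**Theorem 4.1 (Growth when following the pivot row).** *This rule satisfies $\rho\le n^2(5n^3)^{\log_2n}$.*

*Proof.* As in [23, 10], we use Hadamard's inequality. Apply the permutations in advance and normalize $\|{\bf A}\|_{\max}=1$. Row $k$ of $U$ attains its largest modulus in a column $\kappa(k)\in\{k,k+1\}$. Sort these row maxima as $\delta_1\ge\dots\ge\delta_n$, and put $\delta_j=0$ for $j>n$.

Let $2m\le n$, and let $K$ index the $\min(4m,n)$ largest rows. Among the $2m$ largest, choose a set $I$ of $m$ indices of equal parity, and put $J=\kappa(I)$. Then $U_{IJ}$ is triangular, so $|\det U_{IJ}|\ge\delta_{2m}^m$.

The entries of $C=L_{KK}U_{KJ}={\bf A}_{KJ}-L_{K\bar K}U_{\bar KJ}$ are at most $1+n\delta_{4m}$ in modulus. Since $\det L_{KK}=1$,
$$|\det U_{IJ}|=\bigl|\det[\,L_{K,K\setminus I}\ \ C\,]\bigr|\le(4m)^{2m}(1+n\delta_{4m})^m .$$
Hence $1+\delta_{2m}\le5n^3(1+\delta_{4m})$. Iterating gives $1+\delta_2\le(5n^3)^{\log_2n}$. Finally, ${\bf A}=LU$ gives $\delta_1\le1+n\delta_2$, and $\rho\le n\delta_1$. $\square$

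### 4.2. Small Multipliers Are Inherently Sequential

Vavasis's theorem concerns the output of two particular rules. The next theorem allows any rule.

**Theorem 4.2 (Hardness of small multipliers).** *Fix $0<c<1$. The following problem is P-hard under NC reductions: given a nonsingular rational ${\bf A}$, find any permutations for which $\Pi_r{\bf A}\Pi_c^T=LU$ exists and $\|L\|_{\max}\le n^{1-c}$.*

*Proof.* We encode a circuit in an intended sequence of pivot rows, force that sequence for a fixed column order, and then make the column order irrelevant.

**Step 1: encoding the circuit.** Number the gates $1,\dots,G$ in topological order, and let $x_g$ be their values. We may assume that each gate is one of the following:

- an inverter with at most one input, where an inverter without input has value 1;
- a NOR gate with two distinct inputs that feed no other gate.

To reach this form, start from a NOR circuit and insert two inverters on every wire.

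Let $K\ge2$ be a power of two, chosen below. In $\mathbb R^G$, let $e_g$ be the $g$th unit row vector. Let $i_g$ be the indicator of the inputs of $g$, and $o_g$ the indicator of the gates fed by $g$. Each gate receives two rows:

| Gate | Row $a_g$ | Row $f_g$ |
|---|---|---|
| inverter | $i_g+e_g+o_g$ | $e_g/K$ |
| NOR | $i_g$ | $(e_g+o_g)/K$ |

Eliminate the columns in order. In column $g$, pivot on whichever of $a_g,f_g$ has the larger current entry. We claim that the pivot row, divided by the pivot, is $e_g+x_go_g$.

Assume the claim for earlier gates, and let $u$ be an input of $g$. Step $u$ reduces $e_u$ to $-x_uo_u$. If $x_u=1$, every gate fed by $u$ has value 0, so the steps before $g$ merely erase entries of $o_u$. The row $f_g$ is unchanged before step $g$. There are two cases.

- For an inverter, the reduced $a_g$ is $e_g+o_g$ if $x_g=1$, and it has a zero in column $g$ if $x_g=0$.
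- For a NOR gate with inputs $u,v$, the reduced $a_g$ is $-(x_u+x_v)e_g$.

The claim follows in both cases, and the choice of row determines $x_g$. The pivot has modulus at least $1/K$, and the competing entry is at most $1/K$ times as large. Each step at most doubles the largest entry in a row, so no entry exceeds $2^G$.

**Step 2: forcing the rows.** Define $\ell$ by $2^\ell=2^GK^2$. Multiply $f_g$ by $2^{\ell g}$. Replace $a_g$ by layers of rows numbered $0,\dots,\ell g$. The last layer has one row, and the others have $2K$ rows each. On the gate columns, the rows of layer 0 are copies of $a_g$, and the other layers are zero.

For each row $z$ outside the last layer, add a column with entry $K$ in row $z$, entry $-1$ in every row of the next layer, and zeros elsewhere. Place these columns just before gate column $g$, ordered by layer.

Such a column is zero in all earlier pivot rows, so it is unchanged when we reach it. We pivot on $z$, with multipliers at most $1/K$. Processing one layer places twice its common gate-column entries in every row of the next layer. So the last row holds $2^{\ell g}$ times the reduced $a_g$ when gate column $g$ is reached.

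The intended pivot in that column has modulus at least $2^{\ell g}/K$. Unused rows of other gates have entries at most $2^{\ell(g-1)}2^G=2^{\ell g}/K^2$. Thus every multiplier in the intended elimination is at most $1/K$ in modulus.

We have built an integer matrix of full column rank with $n\le4K\ell G^2$ rows and $n-G$ columns. Choose $K=G^{O(1/c)}$ so that $K>2n^{1-c}$. By Lemma 2.2 we can append, in NC, unit columns that make it a nonsingular matrix $Y$: take each unit vector that is independent of the existing columns and the preceding unit vectors.

**Step 3: removing the choice of columns.** Put ${\bf A}=YV$, where $V_{tj}=(\zeta j)^t$ for $1\le t,j\le n$. This matrix is nonsingular for $\zeta>0$. For a set $J$ of $k$ columns, $v_J=\det(j^t)_{t\le k,\,j\in J}$ is a nonzero integer. For $|I|=k$ and $\zeta<1$, the Cauchy–Binet formula gives
$$\left|\frac{\det{\bf A}_{IJ}}{\zeta^{k(k+1)/2}v_J}-\det Y(I,1{:}k)\right|\le\zeta\,2^n(n!)^2\|Y\|_{\max}^n\,n^{n^2}.$$
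Choose $\zeta$, with polynomially many bits, so that the right side is at most $1/(4K)$.

Consider any LU factorization of a permutation of ${\bf A}$ whose first $k-1$ pivot rows are the intended ones, where $k\le n-G$. Let $J$ be its first $k$ columns. Up to sign, the entries of the current pivot column are proportional to the minors $\det{\bf A}_{IJ}$, where $I$ consists of the earlier pivot rows and one more.

For the intended row, $|\det Y(I,1{:}k)|$ is an integer $H\ge1$. For every other row it is at most $H/K$. Choosing another row would therefore produce a multiplier of modulus at least
$$\frac{H-1/4}{H/K+1/(4K)}\ge\frac{3K}{5}>n^{1-c}.$$
By induction, every valid output has the intended first $n-G$ pivot rows. These determine the value of the circuit. $\square$

**Future Work.** We have not proved polynomial growth in polylogarithmic depth, although such orders exist [21]. The parallel complexity of finding multipliers bounded by a large fixed power of $n$ also remains open. GEPCP uses exact arithmetic and a large polynomial number of processors. We have not optimized its constants or tested it numerically, and we make no claim of practical speed. A floating-point version with work close to that of matrix multiplication is the natural next goal.

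## 5. Appendix

The proof of Lemma 3.1 draws on three known ideas: resolvent traces as potentials [2], sampling in proportion to a diagonal [6], and derandomization by pairwise independence [18].

*Proof of Lemma 3.1.* By (3.1), $N=N_1\oplus N_2$ with blocks indexed by $I$ and $\bar I$, and $0\prec N\preceq\mathrm{Id}$. We choose $R$ inside one block.

**The change in the defect.** Write $P=QQ^T$ with $Q^TQ=\mathrm{Id}$. Let $f(x)=\epsilon/(x+\epsilon)$ and $\eta=f(1)\le\frac19$. Since $CC^T$ and $C^TC$ have the same nonzero eigenvalues,
$$\operatorname{tr}N_1=\operatorname{tr}f(Q_I^TQ_I)+|I|-k,\qquad\operatorname{tr}N_2=\operatorname{tr}f(Q_I^TQ_I)+\eta(m-|I|-k).$$
The second identity uses $\mathrm{Id}-Q_{\bar I}^TQ_{\bar I}=Q_I^TQ_I$. Thus $d$ equals $2\operatorname{tr}N_1-(1+\eta)|I|$ plus a term independent of $I$.

Removing $R\subseteq I$ replaces $N_1^{-1}$ by a principal submatrix. It therefore replaces $N_1$ by the Schur complement of $N_{RR}$, which lowers its trace by $\operatorname{tr}\bigl(N_{RR}^{-1}(N^2)_{RR}\bigr)$. Hence
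$$d-d(I\triangle R,\epsilon)=2\operatorname{tr}\bigl(N_{RR}^{-1}(N^2)_{RR}\bigr)-(1+\eta)|R| .$$
Replacing $(P,I)$ by $(\mathrm{Id}-P,\bar I)$ only changes the sign of $Z_I$, so the same formula holds for $R\subseteq\bar I$.

For any symmetric $D$ we have $N_{RR}^{-1}\succeq2D-DN_{RR}D$, because the difference is $(N_{RR}^{-1}-D)N_{RR}(N_{RR}^{-1}-D)$. Taking $D=\operatorname{diag}(1/N_{ii})$ gives
$$d-d(I\triangle R,\epsilon)\ge F(R)+\tfrac18|R|, \tag{5.1}$$
where, with the second sum over ordered pairs,
$$F(R)=\sum_{i\in R}\left(\frac{2(N^2)_{ii}}{N_{ii}}-\frac54\right)-2\sum_{\substack{i,j\in R\\i\ne j}}\frac{N_{ij}(N^2)_{ij}}{N_{ii}N_{jj}} .$$

**A random choice.** Include the indices of block $a$ in $R$ pairwise independently, with probabilities $\gamma N_{ii}$, where $\gamma=\frac1{12}$. Within that block,
$$\sum_{i\ne j}N_{ij}(N^2)_{ij}\le\operatorname{tr}N_a^3\le\operatorname{tr}N_a^2 .$$
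Therefore
$$\mathbb EF(R)\ge2\gamma(1-\gamma)\operatorname{tr}N_a^2-\tfrac54\gamma\operatorname{tr}N_a .$$
Since $\operatorname{tr}N^2>\frac34d$, these bounds for $a=1,2$ sum to at least $d/96$. So one block has $\mathbb EF(R)\ge d/192$.

**A deterministic choice.** Take a prime $q$ between $10^5m^2$ and $2\cdot10^5m^2$. For $\alpha,\beta\in\{0,\dots,q-1\}$, let $R$ consist of the indices $i$ in the block with
$$(\alpha i+\beta)\bmod q<\lfloor q\gamma N_{ii}\rfloor .$$
For uniform $(\alpha,\beta)$ these events are pairwise independent, and their probabilities are within $1/q$ of $\gamma N_{ii}$.

Since $0\preceq N^2\preceq N$, both $|N_{ij}|$ and $|(N^2)_{ij}|$ are at most $\sqrt{N_{ii}N_{jj}}$. Thus $F$ has at most $m^2$ terms, each with coefficient at most 2 in modulus. Rounding the probabilities changes its expectation by at most $4m^2/q\le d/2500$.

Consequently one of the $2q^2$ candidate sets satisfies $F(R)\ge d/256$. We evaluate all candidates in one round and take the best. The lemma follows from (5.1). $\square$
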